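# More Than One Overtaking: How Often Can GLU and non-GLU Loss Curves Cross?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2026) showed that, in the neural tangent kernel (NTK) regime, a ReLU network can lead early in training and then be overtaken by its gated counterpart, ReGLU. We ask how many times the lead can change. For $n$ Gaussian inputs in dimension $d$, the largest number of crossings over all label vectors passes through five phases as $n/d$ increases:
$$1,\qquad n^{1-o(1)},\qquad n^{1/2+o(1)},\qquad \Theta(\log n),\qquad 3.$$
We determine the four thresholds exactly. Their values are approximately $0.036$, $1.55$, $4$ and $84.6$. In the three middle phases, any fixed number of crossings can occur with a margin independent of $n$. In contrast, labels from an odd teacher give at most one crossing with such a margin.

## 1 Introduction

A Gated Linear Unit (GLU) replaces the hidden layer $\phi(W_1x)$ by $(W_2x)\odot\phi(W_1x)$ (Dauphin et al., 2017; Shazeer, 2020). Lyu et al. (2026) observed that in a wide two-layer network this changes the NTK matrix $K$ into
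$$\tilde K=K\odot(XX^\top/d),$$
which has a more compact spectrum. They derived a *loss-crossing phenomenon*: the large eigenvalues of $K$ favor ReLU early, and the larger minimum eigenvalue of $\tilde K$ favors ReGLU late.

That analysis concerns the two ends of training. It leaves two questions about the time in between: *(1) how many times can the curves cross?* And *(2) when is one overtaking the whole story?*

**The answer to (1) depends sharply, and not monotonically, on $n/d$.** The condition numbers give no hint of this, since $K$ has condition number of order $n$ and $\tilde K$ of order $1$ in every phase. What matters is how the two spectra interlace, and whether a label vector can avoid the slow directions of both models at once.

**For (2), the deciding factor is the constant direction.** The two kernels are nearly affine functions of one Wishart matrix, apart from rank-one terms along the all-ones vector. Labels that are decoupled from this vector give at most one visible crossing. Labels coupled to it can give arbitrarily many.

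We make three contributions:

- We bound the number of crossings from both sides, for almost every data set, by the interlacing pattern of the two spectra.
- We determine the five phases for Gaussian inputs, with matching upper and lower bounds (Sec. 3).
- We construct repeated crossings of non-vanishing size, and show that odd teachers cannot produce them (Sec. 4).

## 2 Preliminary

### 2.1 The ReLU and ReGLU Kernels

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. Put $r_i=\|x_i\|/\sqrt d$ and $R=\operatorname{diag}(r)$. Let $G$ be the matrix of cosines between the inputs, and let $W=XX^\top/d=RGR$. The arc-cosine kernel (Cho & Saul, 2009) is
$$h(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}=\frac1\pi+\frac\rho2+\frac{\rho^2}{2\pi}+O(\rho^4).$$
Set $H_{ij}=h(G_{ij})$ and $\tilde H=G\odot H$. We work in the setting of Lyu et al. (2026, Sec. 4), with LeCun initialization and width $m\to\infty$. Divided by $m/2$, the two NTK matrices are
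$$K=RHR,\qquad \tilde K=K\odot W=R^2\tilde HR^2 .$$

### 2.2 The Crossing Number

Both models run gradient descent on labels $Y\in\mathbb R^n$ with a common learning rate $0<\eta<1/\max(\|K\|,\|\tilde K\|)$. They start from zero output, which pairing hidden units achieves without changing the kernels (Chizat et al., 2019). Random initial outputs are treated in Cor. 3.2. The squared losses at step $k$ are
$$L_k=Y^\top(I-\eta K)^{2k}Y,\qquad \tilde L_k=Y^\top(I-\eta \tilde K)^{2k}Y .$$
The **crossing number** $\mathcal N$ is the maximum over $Y$ of the number of sign changes of $(L_k-\tilde L_k)_{k\ge0}$, ignoring zeros.

List the $2n$ eigenvalues of $K$ and $\tilde K$ in increasing order. An **alternation** is a pair of neighbors in this list that come from different matrices. The first $n$ entries form the **lower half**.

### 2.3 Wishart Matrices and the Two Bands

Unless stated otherwise, the $x_i$ are i.i.d. $N(0,I_d)$, $n=\lfloor\gamma d\rfloor$ and $d\to\infty$. The spectrum of $W$ converges to the Marchenko–Pastur law $\mu_\gamma$. This law has an atom $(1-1/\gamma)_+$ at zero and density
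$$\frac{\sqrt{(w_+-w)(w-w_-)}}{2\pi\gamma w}\quad\text{on }[w_-,w_+],\qquad w_\pm=(1\pm\sqrt\gamma)^2 .$$
The extreme nonzero eigenvalues converge to $w_\pm$ (Bai & Yin, 1993). Define
$$f(w)=\alpha+\frac w2,\quad \alpha=\frac12-\frac1\pi,\qquad\qquad \tilde f(w)=\tilde\alpha+\frac w\pi,\quad\tilde\alpha=1-\frac1\pi .$$
We call $f([w_-,w_+])$ and $\tilde f([w_-,w_+])$ the **bands** of $K$ and $\tilde K$. Their lower edges are $b=f(w_-)$ and $\tilde b=\tilde f(w_-)$.

"W.h.p." means with probability tending to one. We write $Z\prec a$ or $Z=O_\prec(a)$ if, for every $\epsilon>0$, $\|Z\|\le n^\epsilon a$ w.h.p. Constants $c,C>0$ do not depend on $n$ or $\eta$.

## 3 Counting Crossings in the Kernel Regime

### 3.1 The Crossing Number has Five Phases

Define $\gamma_1\approx0.036$ and $\gamma_3\approx84.6$ by
$$\sqrt{\gamma_1}=\frac{\sqrt{\pi^2+6\pi}-\pi-2}{\pi-2},\qquad \sqrt{\gamma_3}=\frac{\sqrt{\pi^2+6\pi}+\pi+2}{\pi-2}.$$
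These solve $f(w_+)=\tilde b$ and $\tilde f(w_+)=b$ respectively. The band of $K$ lies below that of $\tilde K$ for $\gamma<\gamma_1$ and above it for $\gamma>\gamma_3$. In between, the bands overlap. Let $\gamma_2\approx1.55$ be the unique solution $\gamma>1$ of
$$\mu_\gamma\{w:f(w)>\tilde b\}=1-1/\gamma. \tag{1}$$

**Theorem 3.1.** *Fix $\gamma,\epsilon>0$. W.h.p., for all learning rates allowed in Sec. 2.2:*

| Phase | Ratio | Crossing number |
|---|---|---|
| 1 | $\gamma<\gamma_1$ | $\mathcal N=1$ |
| 2 | $\gamma_1<\gamma<\gamma_2$ | $n^{1-\epsilon}\le\mathcal N\le2n$ |
| 3 | $\gamma_2<\gamma<4$ | $n^{1/2-\epsilon}\le\mathcal N\le n^{1/2+\epsilon}$ |
| 4 | $4<\gamma<\gamma_3$ | $c\log n\le\mathcal N\le C\log n$ |
| 5 | $\gamma>\gamma_3$ | $\mathcal N=3$ |

Without paired units, the initial outputs have covariance $K/2$ or $\tilde K/2$. The expected loss is then $L_k+\frac12\operatorname{Tr}[(I-\eta K)^{2k}K]$, and likewise for $\tilde K$.

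**Corollary 3.2.** *Theorem 3.1 also holds for these expected losses, with $\mathcal N\in\{1,2\}$ in phase 1 and $\mathcal N\in\{3,4\}$ in phase 5.*

### 3.2 Proof Sketch of Theorem 3.1

The full proof is in App. B–F.

**1) Alternations bound crossings.** By Descartes' rule of signs, there are fewer crossings than alternations. Disjoint bands leave few alternations, which gives phases 1 and 5.

**2) Alternations in the lower half can all be realized.** Almost surely, any $n$ of the $2n$ eigenvectors are linearly independent. We can therefore prescribe the $n$ slowest components of $Y$ freely. Equation (1) marks the point where the overlap of the bands leaves the lower half, ending phase 2.

**3) A cluster inside a band gives $\sqrt n$.** For $\gamma>1$, the null space of $W$ gives $\tilde K$ a cluster of eigenvalues at $\tilde\alpha=f(1)$, of width about $n^{-1/2}$. It lies inside the band of $K$ exactly when $\gamma<4$. It then interlaces with about $\sqrt n$ eigenvalues of $K$.

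**4) The remaining alternations are worth a logarithm.** For $\gamma>\gamma_2$, every unit label vector has weight at least $n^{-2}$ on directions slower than the overlap. Jensen's formula turns this into the upper bounds of phases 3 and 4. Theorem 4.1 below supplies the logarithmic lower bound.

## 4 Visible Crossings: The Role of the Constant Direction

The crossings built in step 2 may occur at extremely small loss values. Repeated crossing also occurs at a scale that does not vanish with $n$.

**Theorem 4.1.** *Let $\gamma_1<\gamma<\gamma_3$ and $1\le N\le c\log n$. W.h.p. there are a unit vector $Y$ and steps $k_0<\dots<k_N\le CN/\eta$ at which $L_k-\tilde L_k$ alternates in sign and has absolute value at least $e^{-CN}$.*

The construction uses the different action of the two kernels on the all-ones vector. A symmetry of the labels removes this effect. The next result covers any odd teacher with symmetric noise, including random signs.

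**Proposition 4.2.** *Let the pairs $(x_i,Y_i)$ be i.i.d., with $Y_i$ not almost surely zero and $(-x_i,-Y_i)$ distributed as $(x_i,Y_i)$. Fix $\gamma,\epsilon>0$. W.h.p. there are no steps $k<k'$ with*
$$L_k-\tilde L_k>\epsilon\|Y\|^2\quad\text{and}\quad L_{k'}-\tilde L_{k'}<-\epsilon\|Y\|^2 .$$

For such labels, a visible lead of ReGLU is never followed by a visible lead of ReLU. Both results are proved in App. E.

## 5 Conclusion

A single overtaking describes odd teachers up to a vanishing error, and describes all labels when $n/d<\gamma_1$. For general labels, the number of crossings is governed by the interior of the two spectra and has five phases. These results concern infinite width, the ReLU/ReGLU pair and a common learning rate, and the extremal labels depend on the inputs. We have not determined $\mathcal N$ at the four thresholds themselves.

## References

- Bai, Yin (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*
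- Chen, Dongarra (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*
- Chen, Min, Belkin, Karbasi (2021). Multiple descent: design your own generalization curve. *NeurIPS*.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- Cho, Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- Dauphin, Fan, Auli, Grangier (2017). Language modeling with gated convolutional networks. *ICML*.
- Dumitriu, Edelman (2002). Matrix models for beta ensembles. *J. Math. Phys.*
- El Karoui (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Erdős, Schlein, Yau (2009). Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.*
- Greenbaum, Pták, Strakoš (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*
- Lu, Yau (2022). An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
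- Lyu, Xu, Yang, Wen, Huang (2026). The devil is in the condition numbers: why is GLU better than non-GLU structure? arXiv:2605.20749.
- Pólya, Szegő (1976). *Problems and Theorems in Analysis II*, Part V.
- Rudelson, Vershynin (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*
- Shazeer (2020). GLU variants improve Transformer. arXiv:2002.05202.
- Silverstein (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*
- Teza et al. (2025). Speedups in nonequilibrium thermal relaxation: Mpemba and related effects. arXiv:2502.01758.
- Tijdeman (1971). On the number of zeros of general exponential polynomials. *Indag. Math.*
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Wegner (1981). Bounds on the density of states in disordered systems. *Z. Phys. B*.

# Appendix

## A Related Works

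**Loss crossing.** The closest result is Corollary 4.2 of Lyu et al. (2026), which gives the early and late signs of the loss difference. We know of no earlier count of the crossings between them. Crossings of relaxation curves also define the Mpemba effect (Teza et al., 2025), where one dynamics starts from two states. Here two dynamics start from one state. Prescribed convergence and risk curves were constructed by Greenbaum et al. (1996) and Chen et al. (2021), who design the matrix or the input distribution. We choose only the labels.

**Kernel random matrices.** Lemma B.1 is a quantitative case of El Karoui's (2010) linearization. Lu & Yau (2022) treat the global spectrum at polynomial sample sizes. Counting alternations needs much finer scales, for which we adapt the resolvent method of Erdős et al. (2009) and the averaging argument of Wegner (1981).

**Other tools.** The rule of signs for exponential sums and its proof by Rolle's theorem are classical (Pólya & Szegő, 1976), as is counting their zeros through complex growth (Tijdeman, 1971). The net argument in App. D is of the kind used by Rudelson & Vershynin (2009).

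## B Locating the Two Spectra

Put $u=\mathbf 1/\sqrt n$, $\Xi=R-I$, $a=\frac1\pi+\frac1{2\pi d}$ and
$$A=\frac G2+a\mathbf 1\mathbf 1^\top,\qquad \tilde A=\frac G\pi+\frac{\mathbf 1\mathbf 1^\top}{2d},\qquad W'=W+\frac{\pi\gamma}2uu^\top .$$
Let $W^\circ$ be the compression of $W$ to $u^\perp$. It is a Wishart matrix of size $n-1$. Gaussian concentration gives $\Xi\prec n^{-1/2}$ and $\max_{i\ne j}|G_{ij}|\prec n^{-1/2}$.

### B.1 Linearization

**Lemma B.1.** *The following hold up to $O_\prec(n^{-1/2})$ in operator norm.*

1. $H=\alpha I+A$ *and* $\tilde H=\tilde\alpha I+\tilde A$.
2. $K=f(W)+a\,rr^\top$ *and* $\tilde K=\tilde f(W')$.
3. $K^{-1}=(\alpha I+A)^{-1}=f(W^\circ)^{-1}\oplus0$.
4. $(I-\eta K)^{2k}=e^{-tf(W^\circ)}\oplus0$ *and* $(I-\eta\tilde K)^{2k}=e^{-t\tilde f(W')}$, *uniformly in $t=2\eta k\ge t_0$, for any fixed $t_0>0$.*

*Proof.* **1)** Expand $h(\rho)$ and $\rho h(\rho)$ off the diagonal. The terms of degree at least three have Frobenius norm $\prec n\cdot n^{-3/2}$. The diagonals of the two sides agree up to $O(1/d)$. It remains to bound the matrix $(G_{ij}^2-1/d)_{i\ne j}$.

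We use Vershynin (2012, Thm. 5.62). It states that the Gram matrix $Q$ of $n$ independent unit vectors in $\mathbb R^p$, $p\ge n$, each with second moment $I/p$, satisfies
$$\mathbb E\|Q-I\|\le C\Big(\log n\cdot\mathbb E\max_i\sum_{j\ne i}Q_{ij}^2\Big)^{1/2}.$$
Apply it, after normalization, to the traceless symmetric matrices $x_ix_i^\top/\|x_i\|^2-I/d$. They are isotropic by rotation invariance, and their inner products are $G_{ij}^2-1/d$. The bound is $O(n^{-1/2}\log^{3/2}n)$.

**2)** Multiply part 1 on both sides by $R$ or $R^2$, and use $\|G\|,\|\tilde A\|\le C$.

**3)** The first identity follows from $K^{-1}=R^{-1}H^{-1}R^{-1}$. For the second, replace $G$ by $W$ and apply the Sherman–Morrison formula to $f(W)+an\,uu^\top$.

**4)** Part 2 gives $\|K\|\ge cn$, so $\eta\le C/n$. Since $0\le e^{-jx}-(1-x)^j\le1/j$ on $[0,1]$, the two powers are within $\eta/t$ of $e^{-tK}$ and $e^{-t\tilde K}$. On bounded subsets of $[0,\infty)$, the functions $e^{-t/x}$ and $e^{-t(c+x)}$ have derivatives of each order bounded uniformly in $t\ge t_0$. They are therefore uniformly operator Lipschitz, and parts 2 and 3 apply. ∎

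By Weyl's inequality and rank-one interlacing, the two empirical spectra converge to the images of $\mu_\gamma$ under $f$ and $\tilde f$. Moreover, w.h.p.:

- **(S1)** $K$ has one eigenvalue of order $n$. The others lie within $o(1)$ of its band or, if $\gamma>1$, of $\alpha$.
- **(S2)** $\tilde\alpha-o(1)\le\tilde K\le C$. Its eigenvalues lie within $o(1)$ of its band or, if $\gamma>1$, within $O_\prec(n^{-1/2})$ of $\tilde\alpha$. There is at most one exception above the band and, if $\gamma>1$, at most one below it.

### B.2 Eigenvalues in Short Intervals

**Lemma B.2.** *Fix a small $\epsilon>0$, and call an interval of length $n^{-1+\epsilon}$ a cell. W.h.p.:*

1. *Every cell in a fixed compact interval inside the open band of $K$ contains between $1$ and $Cn^\epsilon$ eigenvalues of $K$. The same holds for $\tilde K$.*
2. *Every cell contains at most $Cn^{1/2+\epsilon}$ eigenvalues of $\tilde K$.*
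3. *The two spectra are at distance at least $n^{-4}$.*

*Proof.* **1)** Let $M$ be $2(K-\alpha I-a\,rr^\top)$ or $\pi(\tilde K-\tilde\alpha I-\mathbf 1\mathbf 1^\top/(2d))$. The rank-one term changes counts by at most one, so it suffices to study $M$. Each entry $M_{ij}$ depends only on $x_i$ and $x_j$, and $M-W\prec n^{-1/2}$.

Let $z=x+iv$, with $x$ in a compact subset of $(w_-,w_+)$ and $n^{-1+\epsilon/2}\le v\le1$. Put
$$\mathcal G=(M-z)^{-1},\qquad g=\tfrac1n\operatorname{Tr}\mathcal G,\qquad \Psi=\sqrt{(1+|g|)/(nv)} .$$
A superscript $(i)$ means that sample $i$ is deleted. Since $|\operatorname{Tr}\mathcal G-\operatorname{Tr}\mathcal G^{(i)}|\le1/v$, we have $\|\mathcal G^{(i)}\|_F^2=\operatorname{Im}\operatorname{Tr}\mathcal G^{(i)}/v\le n^2\Psi^2$.

The off-diagonal part of column $i$ of $M$ is $\xi+e$, where $\xi=X^{(i)}x_i/d$ and $e\prec n^{-1/2}$. Given $X^{(i)}$, the vector $\xi$ is Gaussian with covariance $W^{(i)}/d$. The Hanson–Wright inequality gives
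$$\xi^\top\mathcal G^{(i)}\xi=\tfrac1d\operatorname{Tr}(\mathcal G^{(i)}W^{(i)})+O_\prec(\Psi),\qquad \|\mathcal G^{(i)}\xi\|\prec\sqrt n\,\Psi .$$
These bounds are uniform in $i$ and $z$, by a union bound over a grid of mesh $n^{-10}$. Hence $e^\top\mathcal G^{(i)}\xi\prec\Psi$. Also $e^\top\mathcal G^{(i)}e\prec1/(nv)\le\Psi$.

Since $\|M-W\|_F\prec1$, replacing $W^{(i)}$ by $M^{(i)}$ in the trace costs $O_\prec(\Psi)$. The Schur complement formula now gives
$$1/\mathcal G_{ii}=1-z-\gamma(1+zg)+O_\prec(\Psi). \tag{2}$$
If $|g|$ exceeded a large constant, (2) would force every $|\mathcal G_{ii}|\le1$, a contradiction. Thus $|g|\le C$, and $[x-v,x+v]$ contains at most $Cnv$ eigenvalues. This is the upper bound.

Summing over dyadic intervals gives $\frac1n\sum_i|\mathcal G_{ii}|\le\frac1n\sum_j|\lambda_j(M)-z|^{-1}\le C\log n$. Multiply (2) by $\mathcal G_{ii}$ and average to obtain
$$\gamma zg^2+(z+\gamma-1)g+1=o(1).$$
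At $z=x$ the discriminant is $(x-w_-)(x-w_+)\le-c$. Since $\operatorname{Im}g>0$, it follows that $\operatorname{Im}g\ge c$ when $v=n^{-1+\epsilon/2}$. By the upper bound, eigenvalues farther than $\Lambda v$ from $x$ contribute at most $C/\Lambda$ to $\operatorname{Im}g$. For a large constant $\Lambda$, some eigenvalue therefore lies within $\Lambda v$ of every $x$. This gives the lower bound.

**2)** Condition on the directions of the inputs, which are independent of $r$. The number of eigenvalues of $\tilde K$ below $\lambda$ equals the number of negative eigenvalues of $\tilde H-\lambda R^{-4}$. Raise $\lambda\ge c$ to $\lambda'$ in one diagonal entry at a time.

As a function of entry $i$, this number has at most one jump, of size one, at a location independent of $r_i$. The density of $\log r_i$ is at most $C\sqrt n$. So step $i$ meets the jump with probability at most $C\sqrt n\log(\lambda'/\lambda)$, and the expected count in a cell is at most $Cn^{1/2+\epsilon}$. Changing one $r_i$ changes the count by at most two. McDiarmid's inequality and a union bound over $O(n)$ cells finish the proof.

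**3)** The norm $\|X\|_F$ is independent of $X/\|X\|_F$, and its logarithm has density at most $Cn$. Given $X/\|X\|_F$, each ratio $\lambda_j(\tilde K)/\lambda_i(K)$ is proportional to $\|X\|_F^2$. It is therefore within $Cn^{-4}$ of $1$ with probability $O(n^{-3})$. Sum over the $n^2$ pairs, and recall that all eigenvalues exceed $c$. ∎

## C From Alternations to Crossings

This section holds for all $n\ge2$, $d\ge3$ and Lebesgue-almost every $X$.

**Lemma C.1.** *The $2n$ eigenvalues are distinct, and any $n$ of the $2n$ eigenvectors are linearly independent.*

*Proof.* The scaling argument of Lemma B.2(3) shows that the two spectra are disjoint almost everywhere. For the rest, we continue the eigenvectors analytically in the norms $r$.

**1) Fixing the directions.** If no two inputs are parallel, then $H$ and $\tilde H$ are positive definite. Indeed, $G^{\odot j}\to I$, and the Taylor coefficients of $h$ are nonnegative, with infinitely many positive.

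For each $i<n$, let $M$ and $\tilde M$ be the $2\times2$ Schur complements of $H$ and $\tilde H$ on $\{i,i+1\}$ given $\{1,\dots,i-1\}$. The entry $\tilde M_{12}$ is analytic on the connected set of pairwise non-parallel directions. It has a positive limit as direction $i+1$ approaches direction $i$. Hence almost every choice of directions has $\tilde M_{12}\neq0$ for all $i$. Fix such a choice.

**2) Permuting the eigenvalues.** Let $\Omega\subset(\mathbb C\setminus\{0\})^n$ be the set of $r$ for which $RHR$ and $R^2\tilde HR^2$ both have simple spectrum. For positive decreasing $r$, their $j$-th largest eigenvalues are within constant factors of $r_j^2$ and $r_j^4$. So for small $q_0$, the set $\Omega$ contains the connected set $\Omega_0$ of positive $r$ with all $r_{j+1}/r_j\le q_0$. On $\Omega_0$ we label eigenvalues by size. The set $\Omega$ is connected, being the complement of an algebraic hypersurface.

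Fix $i$. Let $q=r_{i+1}/r_i$ range over a compact subset of $\mathbb C\setminus\{0\}$, and let the other consecutive ratios tend to zero. Expand the characteristic polynomial of $K$ in principal minors. For each $j\ne i,i+1$, one root is asymptotic to a positive multiple of $r_j^2$. The remaining two roots, divided by $r_i^2$, converge uniformly to the roots of
$$x^2-(M_{11}+M_{22}q^2)x+q^2\det M .$$
The same holds for $\tilde K$, with $\tilde M$, $q^4$ and $r_j^4$.

The discriminant for $K$ has at most four zeros in $q$. The discriminant for $\tilde K$ is a quadratic in $q^4$ with nonzero constant term, and its own discriminant is $-16\tilde M_{12}^2\det\tilde M\ne0$. It therefore has eight simple nonzero zeros in $q$. Choose one that is not a zero for $K$.

Move $q$ from $q_0$ toward this point, avoiding the origin and all other zeros. Circle it once and return along the same path. When the other ratios are small, this loop lies in $\Omega$. It swaps eigenvalues $i$ and $i+1$ of $\tilde K$ and fixes every other eigenvalue of both matrices. Such loops generate every permutation of the eigenlines of $\tilde K$ while fixing those of $K$.

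**3) Independence.** Suppose that the determinant of $p$ eigenvectors of $K$ and $n-p$ eigenvectors of $\tilde K$ vanishes on an open subset of $\Omega$. Continue this identity to $\Omega_0$ and around the loops. Then some $p$ eigenvectors of $K$ cannot be completed to a basis by any eigenvectors of $\tilde K$. This contradicts the exchange lemma. So each determinant is locally a nonzero holomorphic function, and its real zeros form a null set. ∎

**Proposition C.2.** *If there are $s$ alternations in total and $s_0$ in the lower half, then $s_0\le\mathcal N\le s-1$.*

*Proof.* Let $(\omega_j,z_j)$ be the merged eigenpairs in increasing order. Then
$$L_k-\tilde L_k=\sum_{j=1}^{2n}\pm\langle Y,z_j\rangle^2(1-\eta\omega_j)^{2k},$$
with sign $+$ for $K$ and $-$ for $\tilde K$. By Descartes' rule for exponential sums, this has at most $s$ real zeros in $k$ when $Y\ne0$. One of them is $k=0$, which proves the upper bound.

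For the lower bound, let $z_1^*,\dots,z_n^*$ be the basis dual to $z_1,\dots,z_n$. Start with $Y=z_n^*$. Its slowest nonzero term is term $n$, so at some large step the difference has the sign of that term. Add a multiple of $z_{n-1}^*$ small enough to preserve this sign. At some later step the difference now has the sign of term $n-1$. Continuing down to $z_1^*$ realizes all $s_0$ alternations. ∎

## D Upper Bounds from the Slow Directions

Write $\mu_Y$ and $\tilde\mu_Y$ for the spectral measures of $K$ and $\tilde K$ at $Y$. In this section $\gamma>1$, and $\zeta$ is a fixed number with
$$\zeta>\tilde\alpha,\qquad\mu_\gamma\{w:f(w)>\zeta\}<1-1/\gamma. \tag{3}$$

**Lemma D.1.** *W.h.p., every unit vector $Y$ has $(\mu_Y+\tilde\mu_Y)((0,\zeta])\ge n^{-2}$.*

*Proof.* Let $\mathcal U$ be the common range of $A$ and $\tilde A$, and let $P$ be the projection onto $\mathcal U^\perp$. Choose $\zeta'<\zeta$ that still satisfies (3). Let $\mathcal V\subset\mathcal U$ be the spectral subspace of $\alpha I+A$ above $\zeta'$. For a small $\delta>0$, w.h.p.
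$$\dim\mathcal V\le q-\delta n,\qquad q:=n-d-\lceil\delta n\rceil .$$
These objects depend only on the directions of the inputs.

**1) Vectors in $\mathcal U$ are spread out.** We claim that w.h.p.
$$\|z_{S^c}\|\ge c\|z\|\quad\text{for all }z\in\mathcal U\text{ and all index sets }S\text{ with }|S|=q. \tag{4}$$
A $p\times d$ standard Gaussian matrix with $p\ge d\ge2$ satisfies (Chen & Dongarra, 2005)
$$\Pr\Big(\sigma_{\min}\le\frac{p-d+1}{e\tau\sqrt p}\Big)\le\tau^{-(p-d+1)} .$$
Apply this with $\tau=3^{1/\delta}$ to the rows $X_{S^c}$, after projecting out the all-ones vector. A union bound over at most $2^n$ sets shows that every such row submatrix of $[X/\sqrt d,\ u]$ has $\sigma_{\min}\ge c$. The matrix $[R^{-1}X/\sqrt d,\ u]$ differs from this by $o(1)$, has bounded norm and has range $\mathcal U$. This proves (4). It also shows that $A\succeq\tilde A\succeq c$ on $\mathcal U$.

**2) A first-order constraint.** Let $E=H-\alpha I-A$ and $\tilde E=\tilde H-\tilde\alpha I-\tilde A$. Then
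$$K-\alpha I=RAR+F,\qquad F=2\alpha\Xi+E+O_\prec(n^{-1}).$$
Let $y$, with $\|y\|\le1$, lie in the spectral subspace of $K$ above $\zeta$. Put $z=(K-\alpha I)^{-1}y$, so that $\|z\|\le C$ and
$$R^{-1}y=ARz+R^{-1}Fz. \tag{5}$$
Applying $P$ gives $Py=P\Xi y+PFz+O_\prec(n^{-1})$. In particular $Py\prec n^{-1/2}$. The same bound holds for $Pz$, since $z$ lies in the same spectral subspace. Applying the pseudoinverse $A^+$ to (5) then gives $z=A^+y+O_\prec(n^{-1/2})$. Therefore
$$Py=P\big[\Xi(I+2\alpha A^+)+EA^+\big]y+O_\prec(n^{-1}).$$
For $\tilde y$ in the spectral subspace of $\tilde K$ above $\zeta$, the same calculation with $R^2$ in place of $R$ gives
$$P\tilde y=P\big[2\Xi(I+2\tilde\alpha\tilde A^+)+\tilde E\tilde A^+\big]\tilde y+O_\prec(n^{-1}).$$
All errors are uniform in the vectors.

Suppose that $Y$ violates the lemma. It is within $1/n$ of both subspaces, so subtracting the two identities yields
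$$P(\Xi Z+E')Y\prec n^{-1},\qquad Z=I+4\tilde\alpha\tilde A^+-2\alpha A^+,\qquad E'=\tilde E\tilde A^+-EA^+ .$$
The matrices $Z$ and $E'$ depend only on the directions. The matrix $Z$ is bounded and preserves $\mathcal U$, and $Z\succeq I$ because $\tilde A^+\succeq A^+$.

Apply the Davis–Kahan theorem to the inverses in Lemma B.1(3). It shows that $Y$ is within $O_\prec(n^{-1/2})$ of $\mathcal V$. Since $\Xi Z+E'\prec n^{-1/2}$, some unit $v\in\mathcal V$ satisfies
$$P(\Xi Z+E')v\prec n^{-1}. \tag{6}$$

**3) The random norms rule out (6).** Condition on the directions and fix a unit $v\in\mathcal V$. Let $S$ index the $q$ coordinates of $z=Zv$ that are largest in absolute value. By (4), each has absolute value at least $c/\sqrt n$. Hence the coordinates of $(\Xi z)_S$ are independent, with densities at most $Cn$.

Inequality (4) also bounds the angle between $\mathcal U$ and $\mathbb R^S$ from below, so $\|Px\|\ge c\|x\|$ on $\mathbb R^S$. Given the $r_i$ outside $S$, the event $\|P(\Xi Z+E')v\|\le n^{-3/4}$ thus confines $(\Xi z)_S$ to a ball of radius $Cn^{-3/4}$. Its probability is at most
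$$(Cn)^q\,(Cn^{-3/4}/\sqrt q)^q\le(Cn^{-1/4})^q .$$
Take a net of the unit sphere of $\mathcal V$ with mesh $\frac12n^{-1/4-\delta/8}$. It has at most $(6n^{1/4+\delta/8})^{q-\delta n}$ points, so the union bound is at most $C^nn^{-\delta n/8}\to0$. W.h.p. $\|\Xi Z+E'\|\le n^{-1/2+\delta/8}$. The left side of (6) then has norm at least $\frac12n^{-3/4}$ for every unit $v\in\mathcal V$, a contradiction. ∎

**Proposition D.2.** *Fix $\delta>0$, and let $\ell$ be the number of alternations in $(0,\zeta+\delta]$. W.h.p., $\mathcal N\le C(\ell+1)\log n$.*

*Proof.* Let $\|Y\|=1$ and $\varphi(\lambda)=-\eta^{-1}\log(1-\eta\lambda)$. Then $\varphi'\ge1$, and $\varphi\le C$ at every eigenvalue other than $\|K\|$. We have $L_k-\tilde L_k=D(2\eta k)$, where
$$D(t)=\int e^{-t\varphi(\lambda)}\,d(\mu_Y-\tilde\mu_Y)(\lambda).$$
The operator $\partial_t+s$ multiplies the measure by $s-\varphi(\lambda)$. By Rolle's theorem it lowers the number of positive zeros by at most one.

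Apply it first with $s=\varphi(\|K\|)$, and divide by $s$. This deletes the top atom and multiplies the others by factors in $[\frac12,1]$. Then apply it once for each of the $\ell$ alternations, with $s$ midway between the two values of $\varphi$. By Lemma B.2(3), each of these factors has absolute value between $n^{-4}/2$ and $C$ at every remaining atom.

Put $\Lambda=(\ell+1)\log n$. Up to an overall sign, the resulting measure is nonnegative on $(0,\zeta+\delta]$. Its total variation is at most $e^{C\Lambda}$. By Lemma D.1, its mass on $(0,\zeta]$ is at least $e^{-C\Lambda}$. Its transform $D_1$ therefore satisfies
$$D_1(t)\ge e^{-t\varphi(\zeta)}\big(e^{-C\Lambda}-e^{C\Lambda-\delta t}\big).$$
Take $t_1=C'\Lambda$ with $C'$ large. Then $D_1$ has no zero in $[t_1,\infty)$, and $D_1(t_1)\ge e^{-O(\Lambda)}$. On the complex disc $|t-t_1|\le2t_1$ we have $|D_1|\le e^{O(\Lambda)}$. Jensen's formula bounds the number of zeros in $|t-t_1|\le t_1$ by $O(\Lambda)$. Hence $D$ has at most $\ell+1+O(\Lambda)$ positive zeros. ∎

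## E Proof of the Results on Visible Crossings

### E.1 A Limiting Model

Let $T$ be the tridiagonal operator on $\ell^2(\{0,1,\dots\})$ with diagonal $(1,1+\gamma,1+\gamma,\dots)$ and off-diagonal entries $\sqrt\gamma$. Let $T^\circ$ be $T$ with index $0$ deleted, and let $T'=T+\frac{\pi\gamma}2e_0e_0^\top$.

For a real sequence $y$, let $m_y$ be the spectral measure of $f(T^\circ)$ at $(y_j)_{j\ge1}$, and let $\tilde m_y$ be that of $\tilde f(T')$ at $y$. For a positive measure $\nu$ on $\operatorname{supp}\mu_\gamma$, put
$$\Delta(t)=\int e^{-t\lambda}\,d(m_y-\tilde m_y)(\lambda)+\int\big(e^{-tf(w)}-e^{-t\tilde f(w)}\big)\,d\nu(w). \tag{7}$$

**Lemma E.1.** *Fix $t_0>0$ and $y$ with $y_j=O(j^{-2})$. Let $\nu$, which may depend on $n$, have bounded mass. W.h.p. there is a $Y$ with $\|Y\|\le C$ such that*
$$|L_k-\tilde L_k-\Delta(2\eta k)|\le n^{-1/11}\quad\text{whenever }2\eta k\ge t_0.$$

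*Proof.* Use the Lanczos basis of $W$ started at $u$. In it the leading block of $W$ is that of $BB^\top/d$, where $B$ is lower bidiagonal with diagonal $\chi_d,\chi_{d-1},\dots$ and subdiagonal $\chi_{n-1},\chi_{n-2},\dots$ (Silverstein, 1985; Dumitriu & Edelman, 2002). So the leading $\lfloor\sqrt n\rfloor$ blocks of $W$ and $T$ differ by $O_\prec(n^{-1/2})$.

Let $\ell=\lfloor n^{1/5}\rfloor$. Replace the part of $\nu$ on $[w_-,w_+]$ by masses $\nu_i$ at $\ell$ equally spaced points $w_i=1+\gamma+2\sqrt\gamma\cos\theta_i$. This changes $\Delta$ by $O(1/\ell)$.

For $1\le i\le\ell$, restrict the sequences $\cos j\theta_i$ and $\sin j\theta_i$ to $3i\ell\le j<(3i+1)\ell$. Let $p_i$ be the one of larger norm, normalized. Then $\|(T-w_i)p_i\|\le C\ell^{-1/2}$, and the same holds for $T^\circ$ and $T'$. Let $Y$ have Lanczos coordinates $y\mathbf 1_{j<\ell}+\sum_i\sqrt{\nu_i}\,p_i$.

Now apply Lemma B.1(4). For $t>\log^2n$, all the exponentials are negligible. For smaller $t$, they are within $O(1/n)$ of their Taylor polynomials of degree $\ell$. These polynomials do not couple the different pieces of $Y$, and they involve only the leading $O(\ell^2)$ rows. We may therefore replace $W$ by $T$ and add the contributions of the pieces. This gives (7) with error $O_\prec(\ell^{-1/2})$.

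Finally, if $\gamma>1$, add to $Y$ a vector of squared norm $\nu(\{0\})$ in $\ker W\cap u^\perp$. It is orthogonal to the Lanczos vectors and is annihilated by $W^\circ$ and $W'$. ∎

The two spectral measures are explicit. Write
$$w=1+\gamma+2\sqrt\gamma\cos\theta,\qquad \beta=(\pi/2-1)\sqrt\gamma,\qquad F(z)=\sum_jy_jz^j,$$
with $0<\theta<\pi$. The generalized eigenvectors of $T^\circ$ are $\sin j\theta$. Those of $T'$ are $\psi_j(\theta)=\sin(j+1)\theta-\beta\sin j\theta$. In the variable $\theta$, with $z=e^{i\theta}$, the densities of $m_y$ and $\tilde m_y$ are respectively
$$\frac2\pi\big(\operatorname{Im}F(z)\big)^2\qquad\text{and}\qquad\frac2\pi\,\frac{\big(\operatorname{Im}[(z-\beta)F(z)]\big)^2}{|z-\beta|^2}. \tag{8}$$
The only other spectrum occurs when $\beta>1$. Then $T'$ has the eigenvector $(\beta^{-j})_j$, with eigenvalue $1+\gamma+\sqrt\gamma(\beta+1/\beta)>w_+$.

### E.2 Proof of Theorem 4.1

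Let $b_*=\max(b,\tilde b)$. Call the model whose band starts at $b_*$ the *upper* model, choosing ReLU in case of a tie. Call the other the *lower* model. Denote their measures by $m^{\rm up},m^{\rm low}$ and their affine maps by $f^{\rm up},f^{\rm low}$. Since the bands overlap, for small $\delta$ the interval $J=[b_*,b_*+\delta]$ lies in both bands and strictly below both upper edges.

**1) A vector seen on $J$ by only one model.** Take a nonzero $g\in C_c^\infty((0,\theta_0))$, with $\theta_0$ small. If the lower model is ReLU, put $y_j=\int g(\theta)\sin j\theta\,d\theta$. Otherwise put $y_j=\int g(\theta)\psi_j(\theta)\,d\theta$. Then $y$ decays rapidly, and $m^{\rm low}$ is supported above $J$.

In the first case $F$ is real on the arc $\theta_0<\theta<2\pi-\theta_0$. In the second case $(z-\beta)F$ is real there. By Schwarz reflection, this nonzero function is analytic across the arc, so its zeros on the arc are isolated. By (8), the $\theta$-density of $m^{\rm up}$ on the arc is the square of this function, times $\sin^2\theta$, times a positive smooth factor.

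Hence $m^{\rm up}$ has no mass below $J$ and a bounded density on $J$. This density is at least some $c_0>0$ on an interval $J'\subset[b_*,b_*+\delta/2]$.

**2) Cancelling it on $J$.** Let $\tau=f^{\rm up}\circ(f^{\rm low})^{-1}$. If the upper model is ReGLU, then $\tau(b_*)>b_*$, so $\tau(J)$ lies above $J$ for small $\delta$. Otherwise $\tau(b_*)\ge b_*$ and $\tau$ has slope $\pi/2$. In both cases, the orbit of a point $x\in J\setminus\{b_*\}$ leaves $J$ upward after
$$j(x)\le1+C\log\frac{\delta}{x-b_*}$$
steps.

Let $\vartheta$ be any function supported in $J'$ with $|\vartheta|\le c_0$. Then $\sigma=m^{\rm up}|_J+\vartheta\,d\lambda$ is a positive measure of bounded density. Let $\nu$ be the image under $(f^{\rm low})^{-1}$ of
$$\int\sum_{0\le j<j(x)}\delta_{\tau^j(x)}\,d\sigma(x).$$
Its mass is bounded, because $j(x)$ is integrable. The difference of the images of $\nu$ under $f^{\rm low}$ and $f^{\rm up}$ telescopes to $\sigma$ minus a measure supported above $J$. So (7) becomes
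$$\pm\Delta(t)=\int e^{-t\lambda}\vartheta(\lambda)\,d\lambda+O\big(e^{-t(b_*+\delta)}\big), \tag{9}$$
with a fixed sign and a constant independent of $\vartheta$.

**3) Inserting oscillations.** Put $s=|J'|/(N+1)$. Let $B$ be the convolution of $N+1$ uniform densities of width $s$, translated into $J'$. Then $\|B^{(j)}\|_\infty\le s^{-1}(2/s)^j$ for $j\le N$. For a constant $\Lambda\ge1$, put $t_j=\Lambda(N+j)$ and
$$\vartheta=(C_1\Lambda N)^{-N}\prod_{j=1}^N(\partial_\lambda-t_j)\,B .$$
The product has supremum at most $s^{-1}(2/s+2\Lambda N)^N$. So $|\vartheta|\le c_0$ for a constant $C_1$ independent of $\Lambda$ and $N$. Integration by parts gives
$$\int e^{-t\lambda}\vartheta\,d\lambda=(C_1\Lambda N)^{-N}\prod_{j=1}^N(t-t_j)\int e^{-t\lambda}B\,d\lambda .$$
Consider the times $t=\Lambda(N+i+\frac12)$ for $0\le i\le N$. There the product alternates in sign, and its absolute value is at least
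$$(\Lambda/2)^N\,i!\,(N-i)!\ge\big(\Lambda N/(4e)\big)^N .$$
The main term of (9) therefore has absolute value at least $(4eC_1)^{-N}e^{-t(b_*+\delta/2)}$. Since $t\ge\Lambda N$, this exceeds twice the error term once $\Lambda$ is large.

Thus $\Delta$ alternates at these times, with $|\Delta|\ge e^{-CN}$. Rounding the times to multiples of $2\eta$ costs $O(1/n)$. For $N\le c\log n$, Lemma E.1 transfers the signs and margins to $L_k-\tilde L_k$. Normalizing $Y$ completes the proof. ∎

### E.3 Proof of Proposition 4.2

Normalize $\|Y\|=1$, and let $\nu$ be the spectral measure of $W$ at $Y$. Flipping the sign of a pair $(x_i,Y_i)$ flips only coordinate $i$ of $W^jY$. Averaging $(u^\top W^jY)^2$ over all such flips gives $\|W^jY\|^2/n$. So $u^\top W^jY\to0$ in probability for each $j$.

It follows that the spectral measures of $W^\circ$ and $W'$ at $Y$ have the same moments as $\nu$, up to $o(1)$. Lemma B.1(4) and polynomial approximation give, uniformly in $t=2\eta k\ge t_0$,
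$$L_k-\tilde L_k=\int\big(e^{-tf(w)}-e^{-t\tilde f(w)}\big)\,d\nu(w)+o(1).$$
Let $\lambda_*$ be the value at which the lines $f$ and $\tilde f$ meet. Then $\tilde f-\lambda_*=\frac2\pi(f-\lambda_*)$. The integral equals
$$e^{-t\lambda_*}\big[\Phi(t)-\Phi(2t/\pi)\big],\qquad \Phi(t)=\int e^{-t(f(w)-\lambda_*)}\,d\nu(w).$$
Since $\Phi$ is convex, its secant slope over $[2t/\pi,t]$ is nondecreasing in $t$. So the integral never passes from positive to negative. For $t<t_0$, we have $L_k-\tilde L_k\le1-\tilde L_k\le Ct_0<\epsilon$ if $t_0$ is small. ∎

## F Proof of Theorem 3.1 and Corollary 3.2

**The threshold $\gamma_2$.** The condition $f(w)>\tilde b$ means $w>w_c:=1+2w_-/\pi$. Put $p(\gamma)=\gamma\,\mu_\gamma((w_c,\infty))$. For $1\le\gamma\le2$, the point $w_c$ lies in $(w_-,w_+)$ and increases with $\gamma$. Hence
$$p'(\gamma)\le\int_{w_c}^{w_+}\frac{w+1-\gamma}{2\pi w\sqrt{(w_+-w)(w-w_-)}}\,dw\le\frac12 .$$
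So $p(\gamma)-(\gamma-1)$ is strictly decreasing on $[1,2]$. It is positive at $1$ and negative for all $\gamma\ge2$. Therefore (1) has a unique solution, and its left side is the larger one exactly when $\gamma<\gamma_2$.

**Phase 1.** By (S1) and (S2), the merged list consists of $n-1$ eigenvalues of $K$, then all those of $\tilde K$, then $\|K\|$. Proposition C.2 gives $\mathcal N\le1$.

For the lower bound, take $y=e_0$ and $\nu=\epsilon'\delta_{w_-}$ in (7). Then $\Delta(1)<0$ for small $\epsilon'$. Since $b<\tilde b$, we have $\Delta(t)>0$ for large $t$. Lemma E.1 gives a crossing.

**Phase 2.** Here $b<\tilde b<f(w_+)$. The number of merged eigenvalues below $\tilde b$, divided by $n$, tends to
$$1-\mu_\gamma\{f>\tilde b\}+(1-1/\gamma)_+<1 .$$
So for small $\delta$, all eigenvalues in $[\tilde b+\delta,\tilde b+2\delta]$ belong to the lower half. This interval lies inside both open bands. By Lemma B.2(1), each of its cells contains eigenvalues of both matrices, and hence an alternation. Proposition C.2 gives $cn^{1-\epsilon}\le\mathcal N\le2n$.

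**Phase 3.** Since $1<\gamma<4$, the point $\tilde\alpha=f(1)$ lies in the open band of $K$. Fix $\delta>0$ small. The lowest $\lfloor\delta n\rfloor$ eigenvalues of $\tilde K$ are $\tilde\alpha+o(1)$, and at most $(1-\delta)n$ eigenvalues of $K$ lie below any of them. They therefore belong to the lower half.

By Lemma B.2(2), these eigenvalues meet at least $cn^{1/2-\epsilon}$ cells of a fixed partition. By Lemma B.2(1), each of those cells also contains an eigenvalue of $K$. Discarding the last cell, Proposition C.2 gives $\mathcal N\ge cn^{1/2-\epsilon}$.

For the upper bound, since $\gamma>\gamma_2$ we can choose $\zeta$ satisfying (3) and $\delta>0$ with $\zeta+\delta<\tilde b$. By (S2), all but one of the eigenvalues of $\tilde K$ below $\zeta+\delta$ lie within $n^{-1/2+\epsilon}$ of $\tilde\alpha$. This window contains $O(n^{1/2+\epsilon})$ eigenvalues of $K$, by Lemma B.2(1). Proposition D.2 gives $\mathcal N=O(n^{1/2+\epsilon}\log n)$. As $\epsilon$ is arbitrary, the stated bounds in phases 2 and 3 follow.

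**Phase 4.** Now $\tilde\alpha<\min(b,\tilde b)$. Choose $\tilde\alpha<\zeta<\zeta+\delta<\min(b,\tilde b)$. Condition (3) holds because $1/\gamma<1-1/\gamma$. By (S1) and (S2), there is just one alternation below $\zeta+\delta$. Proposition D.2 gives the upper bound, and Theorem 4.1 gives the lower bound.

**Phase 5.** The merged list begins with the cluster of $K$ at $\alpha$. Next come the eigenvalues of $\tilde K$, with at most one exception. The remaining eigenvalues of $K$ follow, interrupted at most by that exception. There are at most four alternations, so $\mathcal N\le3$.

For the lower bound, note that $\beta>1$, and take $y_j=\beta^{-j}$ and $\nu=0$. Then $\tilde m_y$ is a point mass located above
$$\tilde f(1+\pi\gamma/2)=f(1+\gamma)>b .$$
By (8), $m_y$ has positive density throughout its open band. Also $\Delta(0)=-y_0^2<0$. Hence $\Delta(t_1)<0<\Delta(t_2)$ for a small $t_1>0$ and a large $t_2$.

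Add to $\nu$ an atom at $w_-$, small enough to preserve these signs. Since $\tilde b<b$, we get $\Delta(t_3)<0$ at some $t_3>t_2$. Then add an atom at $0$, small enough to preserve all three signs. Since $\alpha$ is the slowest rate, we get $\Delta(t_4)>0$ at some $t_4>t_3$. Lemma E.1 gives three crossings. ∎

**Proof of Corollary 3.2.** Scaling $Y$ up makes the trace terms negligible at any finite set of steps, so all lower bounds persist.

For the upper bounds, the trace terms add a positive weight $\lambda/2$ at each eigenvalue $\lambda$. The sign pattern in Proposition C.2 is unchanged, but $k=0$ need no longer be a zero. Its bound therefore increases by one. The added weights have total $O(n)$, and their total below $\zeta$ is at least $c$. After normalization, the mass below $\zeta$ is still at least $cn^{-2}$, so the proof of Proposition D.2 applies unchanged. ∎
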